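# A short proof of the convergence rates of the Heavy Ball ODE for quasi-strongly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aujol, Dossal and Rondepierre determined the optimal exponential decay of the Heavy Ball ODE for quasi-strongly convex functions with a unique minimizer. We give a half-page proof of their theorem, explicit constants included, which treats all values of the friction at once. It rests on one observation: the Lyapunov energy has to control the mechanical energy only when the ball is slow, and it then does so by dropping a square. The resulting bound also covers the kinetic energy. Its constant never exceeds 9, and this value is sharp at the best friction. The same observation gives the improved rate for Lipschitz gradients and the optimality of the exponents.

**Key-words** Heavy Ball method, quasi-strong convexity, Lyapunov function, mechanical energy, rate of convergence.

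## 1 Introduction

Consider a continuously differentiable function $F:\mathbb R^n\to\mathbb R$ with a unique minimizer $x^*$, and write $F^*=F(x^*)$. The Heavy Ball method of Polyak [8] approaches $x^*$ along the solutions of

$$\ddot x(t)+\alpha\dot x(t)+\nabla F(x(t))=0, \tag{1}$$

where $\alpha>0$ is a friction coefficient. The friction dissipates the mechanical energy:

$$W(t)=F(x(t))-F^*+\tfrac12\|\dot x(t)\|^2,\qquad W'(t)=-\alpha\|\dot x(t)\|^2. \tag{2}$$

For $\mu$-strongly convex functions and $\alpha=2\sqrt\mu$, a Lyapunov argument gives $F(x(t))-F^*=\mathcal O(e^{-\sqrt\mu\,t})$, see Siegel [9]. The main theorem of Aujol, Dossal and Rondepierre [2, Theorem 1] improves this rate and only assumes $\mu$-quasi-strong convexity. It bounds $F(x(t))-F^*$ by an explicit multiple of $W(t_0)e^{-\lambda(t-t_0)}$, where

$$\lambda=\begin{cases}\dfrac{2\alpha}{3}&\text{if }\alpha\leqslant\alpha_c,\\[2mm] \alpha-\sqrt{\alpha^2-4\mu}&\text{if }\alpha>\alpha_c,\end{cases}\qquad\quad \alpha_c=3\sqrt{\frac\mu2}. \tag{3}$$

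The best exponent is $\sqrt{2\mu}$, obtained for $\alpha=\alpha_c$.

The proofs known to us first show that some Lyapunov energy $\mathcal E$ decays, and then convert this into information on the trajectory. The conversion is the delicate part, because for $\alpha=\alpha_c$ the energy $\mathcal E$ can vanish away from the equilibrium.

In [2], the parameters of $\mathcal E$ come from the study of a discriminant, and the conversion is done in two ways. For $\alpha\leqslant\alpha_c$, the authors bound $\dot x+\lambda(x-x^*)$, integrate to bound $x-x^*$, and substitute the result back into $\mathcal E$. Ushiyama [10] follows the same route for a time-dependent friction. For $\alpha>\alpha_c$, they use a coercivity estimate whose constant blows up as $\alpha\downarrow\alpha_c$.

Two later proofs concern strongly convex functions and stay in the range where the energy is coercive. Dobson, Sanz-Serna and Zygalakis [3] use a matrix inequality and exclude $\alpha=\alpha_c$. Pasechnyuk-Vilensky and Takáč [7] give the shortest argument we know of, based on a single identity. For $\alpha\geqslant\alpha_c$, their estimate covers the exponents smaller than $\lambda$, but not $\lambda$ itself. The following table compares these bounds.

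| Reference | Hypothesis on $F$ | Frictions with a bound $\mathcal O(e^{-\lambda t})$ | Constant |
|---|---|---|---|
| [2, Th. 1] | quasi-strongly convex | all | explicit, unbounded as $\alpha\downarrow\alpha_c$ |
| [3, Th. 3.1] | strongly convex, Lipschitz gradient | $\alpha\ne\alpha_c$ | explicit, unbounded as $\alpha\to\alpha_c$ |
| [7, Th. 3.1(a)] | strongly convex, locally Lipschitz gradient | $\alpha<\alpha_c$ | not explicit in the statement |
| Theorem 1 below | quasi-strongly convex | all | explicit, at most $9$ |

Our contribution is a conversion that takes three lines and is the same for every $\alpha$. To bound $e^{\lambda t}W(t)$, it suffices to look at a time where this function reaches its running maximum. By (2), the ball is slow at such a time: $\|\dot x\|^2\leqslant\frac\lambda\alpha W\leqslant\frac23W$. Now the energy of [2] can be written as $W-\|\dot x\|^2$ plus a square, so $\mathcal E\geqslant W/3$ at that time. The proof therefore needs no coercivity of $\mathcal E$, no estimate of the trajectory and no separate treatment of the two regimes.

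The Lyapunov energy and its decay are due to [2]. The form in which we write the constraints on the exponent also appears in [7]. Testing an inequality at a maximum point is a classical device, and times of nearly maximal energy have been used to obtain ultimate bounds for forced equations, see e.g. Haraux [4]. We have not found it applied to the present problem.

Section 2 contains the only fact about quasi-strong convexity that we need. The results are stated in Section 3 and proved in Section 4, without using any result of the references. We do not revisit the perturbed equation, the differential inclusion or the discrete schemes of [2].

## 2 Preliminaries: quasi-strong convexity

The following notion is due to Necoara, Nesterov and Glineur [6]. We state it for functions with a unique minimizer. No convexity is assumed in this paper.

**Definition 1.** *Let $\mu>0$. A $C^1$ function $F$ with a unique minimizer $x^*$ is $\mu$-quasi-strongly convex if*

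$$\forall x\in\mathbb R^n,\quad\langle\nabla F(x),x-x^*\rangle\geqslant F(x)-F^*+\frac\mu2\|x-x^*\|^2. \tag{4}$$

Such functions are known to grow quadratically [6]. We include a proof.

**Lemma 1.** *If $F$ is as in Definition 1, then $F(x)-F^*\geqslant\frac\mu2\|x-x^*\|^2$ for all $x$.*

*Proof.* Take $x^*=0$ and $F^*=0$. On $(0,1]$, the function $\varphi(s)=F(sx)/s$ is nonnegative, and by (4)

$$\varphi'(s)=\frac{\langle\nabla F(sx),sx\rangle-F(sx)}{s^2}\geqslant\frac\mu2\|x\|^2.$$

Hence $F(x)=\varphi(1)\geqslant(1-s)\frac\mu2\|x\|^2$. Let $s\to0$. ∎

## 3 The continuous case

Throughout, $x$ is any $C^2$ solution of (1) on $[t_0,+\infty)$, with initial conditions $(x_0,v_0)$ and initial energy

$$M_0=W(t_0)=F(x_0)-F^*+\tfrac12\|v_0\|^2 .$$

### 3.1 Convergence rates

**Theorem 1.** *Let $F$ be a $C^1$, $\mu$-quasi-strongly convex function with a unique minimizer. Let $\alpha>0$ and let $\lambda$ be given by (3). Then for all $t\geqslant t_0$,*

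$$F(x(t))-F^*+\frac12\|\dot x(t)\|^2\leqslant C\,M_0\,e^{-\lambda(t-t_0)},\qquad C=\frac{\alpha}{\alpha-\lambda}\left(1+\frac{2\lambda}{\sqrt{2\mu}}\right)\leqslant9 .$$

The constant $C$ is smaller than both constants of [2], so the original statement follows.

**Corollary 1** ([2, Theorem 1]). *Under the same assumptions, the following holds for all $t\geqslant t_0$.*

- *If $\alpha\leqslant3\sqrt{\mu/2}$, then*

$$F(x(t))-F^*\leqslant M_0\,\frac{9\mu+(2\alpha+3\sqrt\mu)^2}{3\mu}\,e^{-\frac{2\alpha}3(t-t_0)}.$$

- *If $\alpha>3\sqrt{\mu/2}$, then*

$$F(x(t))-F^*\leqslant M_0\,\frac{\mu+\big(\alpha+\sqrt\mu-\sqrt{\alpha^2-4\mu}\big)^2}{3\mu-\alpha^2+\alpha\sqrt{\alpha^2-4\mu}}\,e^{-(\alpha-\sqrt{\alpha^2-4\mu})(t-t_0)},$$

*and this last rate is attained for $F(x)=\frac\mu2\|x\|^2$.*

For $\alpha=\alpha_c$, the constant of Corollary 1 equals $12+6\sqrt2\approx20.5$, and the result is recalled in [1] with the constant $39$. Theorem 1 gives $9$.

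The method also yields the faster rate of [2, Theorem 2], again for the whole mechanical energy.

**Theorem 2.** *Assume moreover that $\nabla F$ is $L$-Lipschitz and that $\alpha\leqslant\alpha_c$. Let $\beta=\frac\mu L-\frac{2\alpha^2}{9L}$ and $\lambda_L=2\alpha\frac{1+\beta}{3+\beta}$. Then for all $t\geqslant t_0$,*

$$W(t)\leqslant\left[1+2\frac{1+\beta}{(1-\beta)^2}\right]\frac{\mu(1+2\beta)+(\sqrt\mu+\lambda_L)^2}{\mu(1+\beta)}\,M_0\,e^{-\lambda_L(t-t_0)}.$$

### 3.2 Optimality of the constant and of the exponent

Corollary 1 already shows that $\lambda$ is optimal for $\alpha>\alpha_c$. The next statement covers the other frictions. Its second part recovers [2, Proposition 1], from which the example is taken.

**Proposition 1.**

1. *Let $\alpha=\alpha_c$ and $F(x)=\frac\mu2\|x\|^2$. Some solution with $M_0>0$ satisfies $e^{\lambda(t-t_0)}W(t)\to9M_0$. Thus neither the exponent nor the constant of Theorem 1 can be improved at this friction.*
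2. *Let $\alpha<\alpha_c$, $r\in(1,2)$ and $F(x)=|x|^r+\frac\mu2x^2$ on $\mathbb R$. For every $\delta>\frac{2\alpha r}3$, every solution with $M_0>0$ satisfies $\limsup_{t\to\infty}e^{\delta t}F(x(t))=+\infty$.*

## 4 Proofs

By translation we take $x^*=0$, $F^*=0$ and $t_0=0$. We write $v=\dot x$ and $a=\lambda/2$. The proof of Theorem 1 uses (3) only through the inequalities

$$0<3a\leqslant\alpha,\qquad a(\alpha-a)\leqslant\mu. \tag{5}$$

These are clear if $\alpha\leqslant\alpha_c$, since then $a=\alpha/3$. If $\alpha>\alpha_c$, then $a$ is the smaller root of $s(\alpha-s)=\mu$, and $\alpha/3$ lies strictly between the roots because $2\alpha^2/9>\mu$. Note that (5) implies $2a^2\leqslant\mu$, that is, $\lambda\leqslant\sqrt{2\mu}$.

### 4.1 Proof of Theorem 1

We write the energy of [2] as

$$\mathcal E=W+2a\langle x,v\rangle+a^2\|x\|^2=W-\|v\|^2+\|v+ax\|^2. \tag{6}$$

**Step 1: $e^{\lambda t}\mathcal E$ is nonincreasing.** By (1), we have $\langle x,v\rangle'=\|v\|^2-\alpha\langle x,v\rangle-\langle\nabla F(x),x\rangle$. Together with (2), this gives

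$$\mathcal E'+2a\mathcal E=(3a-\alpha)\big(\|v\|^2+2a\langle x,v\rangle\big)+2a^3\|x\|^2-2a\big(\langle\nabla F(x),x\rangle-F(x)\big). \tag{7}$$

By (4) and (5), $2\big(\langle\nabla F(x),x\rangle-F(x)\big)\geqslant a(\alpha-a)\|x\|^2$. Hence

$$\mathcal E'+\lambda\mathcal E\leqslant(3a-\alpha)\|v+ax\|^2\leqslant0 .$$

**Step 2: the maximum of $e^{\lambda t}W$.** Fix $T>0$, and let $\tau$ maximize $e^{\lambda t}W(t)$ on $[0,T]$. If $\tau=0$, then $e^{\lambda T}W(T)\leqslant M_0\leqslant CM_0$ and we are done. Otherwise the derivative at $\tau$ is nonnegative, which by (2) means that $\alpha\|v(\tau)\|^2\leqslant\lambda W(\tau)$. Dropping the last square in (6), we get $\mathcal E(\tau)\geqslant(1-\frac\lambda\alpha)W(\tau)$. By Step 1,

$$e^{\lambda T}W(T)\leqslant e^{\lambda\tau}W(\tau)\leqslant\frac\alpha{\alpha-\lambda}\,e^{\lambda\tau}\mathcal E(\tau)\leqslant\frac\alpha{\alpha-\lambda}\,\mathcal E(0).$$

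**Step 3: the initial value.** Let $\omega=\sqrt{2\mu}\geqslant\lambda$. From $\langle x,v\rangle\leqslant\frac1\omega\|v\|^2+\frac\omega4\|x\|^2$ and Lemma 1, we have at any time

$$\mathcal E-W=\lambda\Big(\langle x,v\rangle+\frac\lambda4\|x\|^2\Big)\leqslant\frac\lambda\omega\big(\|v\|^2+\mu\|x\|^2\big)\leqslant\frac{2\lambda}\omega W. \tag{8}$$

So $\mathcal E(0)\leqslant(1+2\lambda/\omega)M_0$, and $e^{\lambda T}W(T)\leqslant CM_0$. Each factor of $C$ is at most $3$, since $\lambda\leqslant2\alpha/3$ and $\lambda\leqslant\omega$. ∎

**Remark.** The alternative $\tau=0$ cannot be omitted. For $\alpha=\alpha_c$, $F=\frac\mu2\|\cdot\|^2$ and $v_0=-\lambda x_0\neq0$, one has $\mathcal E(0)=0<F(x_0)$, so no bound in terms of $\mathcal E(0)$ alone is possible. Such a bound appears as an intermediate step in Section 6.1 of the April 2020 version of [2], where an initial value is left out when the trajectory is integrated. Corollary 1 shows that the constant stated there is nevertheless correct.

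### 4.2 Proof of Corollary 1

Let $B=1+(1+\lambda/\sqrt\mu)^2$, so that $1+2\lambda/\sqrt{2\mu}<B$. The first constant of the corollary is $3B$, and $\frac\alpha{\alpha-\lambda}=3$ in that case.

In the second case, $a(\alpha-a)=\mu$ reads $\alpha\lambda=2\mu+\lambda^2/2$, and $\lambda^2<2\mu$ because $3a<\alpha$. In particular $\lambda^2/(2\mu)\geqslant\lambda/\alpha$. The second constant is therefore

$$\frac{\mu B}{3\mu-\alpha\lambda}=\frac{B}{1-\lambda^2/(2\mu)}\geqslant\frac B{1-\lambda/\alpha}>C.$$

Finally, for $F=\frac\mu2\|\cdot\|^2$, the curve $x(t)=e^{-at}x_0$ solves (1) and satisfies $F(x(t))=F(x_0)e^{-\lambda t}$. ∎

### 4.3 Proof of Theorem 2

In this subsection only, $\lambda$ stands for $\lambda_L$. Since $\nabla F(0)=0$, we have $F(x)\leqslant\frac L2\|x\|^2$. Lemma 1 then gives $L\geqslant\mu$, so $0\leqslant\beta<1$. Set $\gamma=1+\beta$ and $c=\lambda/\gamma$, so that $\alpha=c+\lambda/2$. Since $\lambda\geqslant2\alpha/3$,

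$$\tfrac12\gamma(2-\gamma)c^2=\lambda(\alpha-\lambda)\leqslant\tfrac29\alpha^2=\mu-\beta L\leqslant(2-\gamma)\mu .$$

With (4), the upper bound on $F$ and Lemma 1, this yields

$$\langle\nabla F(x),x\rangle-\gamma F(x)\geqslant\frac{\lambda(\alpha-\lambda)}2\|x\|^2,\qquad F(x)\geqslant\frac{\gamma c^2}4\|x\|^2. \tag{9}$$

We repeat the three steps with the energy that [2] uses for this case, divided by $\gamma$:

$$\mathcal E=W+c\langle x,v\rangle+\frac{(2-\gamma)c^2}4\|x\|^2 .$$

**Step 1.** The coefficient of $\|x\|^2$ equals $c(\alpha-\lambda)/2$. In $\mathcal E'+\lambda\mathcal E$ the terms in $\|v\|^2$ and $\langle x,v\rangle$ cancel, and by (9)

$$\mathcal E'+\lambda\mathcal E=-c\Big(\langle\nabla F(x),x\rangle-\gamma F(x)-\frac{\lambda(\alpha-\lambda)}2\|x\|^2\Big)\leqslant0 .$$

**Step 2.** At a maximum point $\tau>0$ of $e^{\lambda t}W$ on $[0,T]$, we have $\alpha\|v\|^2\leqslant\lambda W$, that is, $\|v\|^2\leqslant\gamma F(x)$. Using $c\langle x,v\rangle\geqslant-\frac1\gamma\|v\|^2-\frac{\gamma c^2}4\|x\|^2$ and then (9), we obtain at that time

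$$\mathcal E\geqslant F(x)-\frac{2-\gamma}{2\gamma}\|v\|^2-\frac{(\gamma-1)c^2}2\|x\|^2\geqslant\frac{(2-\gamma)^2}{2\gamma}F(x)\geqslant\frac{(2-\gamma)^2}{\gamma(\gamma+2)}W .$$

**Step 3.** Let $\ell=\lambda/\sqrt\mu$. Lemma 1 gives $\langle x_0,v_0\rangle\leqslant M_0/\sqrt\mu$ and $\|x_0\|^2\leqslant2M_0/\mu$. Since $2-\gamma\leqslant\gamma$, it follows that $\gamma\mathcal E(0)\leqslant(\gamma+\ell+\ell^2/2)M_0$. Altogether,

$$e^{\lambda T}W(T)\leqslant(3+\beta)\,\frac{1+\beta+\ell+\ell^2/2}{(1-\beta)^2}\,M_0 ,$$

and this also holds if $\tau=0$. The constant in Theorem 2 is the same expression with $3+\beta$ replaced by $\frac{2(3+\beta^2)}{1+\beta}$. It is larger, because $2(3+\beta^2)-(3+\beta)(1+\beta)=(1-\beta)(3-\beta)>0$. ∎

### 4.4 Proof of Proposition 1

**Part 1.** Here $\alpha=3a$ and $\mu=2a^2$. For a unit vector $u$, the curve $x(t)=(3e^{-at}-2e^{-2at})u$ solves (1) with $x_0=u$ and $v_0=au$. Thus $M_0=\frac32a^2$, while $e^{2at}W(t)\to9a^2+\frac92a^2=9M_0$.

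**Part 2.** Here $\alpha=3a$. Decreasing $\delta$ if necessary, we assume $2ar<\delta<2\alpha$. Since $W'\geqslant-2\alpha W$ and $M_0>0$, the pair $(x,v)$ never vanishes. As $a^2\leqslant\mu/2$, the energy (6) satisfies

$$\mathcal E=F(x)-a^2x^2+\tfrac12(v+2ax)^2\geqslant|x|^r+\tfrac12(v+2ax)^2>0 .$$

By (7), $\mathcal E'+2a\mathcal E\geqslant-2a(r-1)|x|^r-a\mu x^2$, and therefore

$$\mathcal E'/\mathcal E\geqslant-2ar-a\mu|x|^{2-r}.$$

Theorem 1 shows that $x(t)\to0$, so $e^{\delta t}\mathcal E\to+\infty$. By (8), $\mathcal E\leqslant3W$, so $e^{\delta t}W\to+\infty$ as well. The derivative of $e^{\delta t}W$ is thus nonnegative along some sequence $t_k\to+\infty$. At these times $\alpha v^2\leqslant\delta W$, whence

$$e^{\delta t_k}F(x(t_k))\geqslant\Big(1-\frac\delta{2\alpha}\Big)e^{\delta t_k}W(t_k)\to+\infty .\qquad∎$$
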